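\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Consensus Tracking for Perturbed Open Multi-Agent Systems under Dwell Time and Activation Time Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open multi-agent system (OMAS) changes both its members and its interaction graph over time. Xue, Xiong and Song gave a consensus tracking theorem for linear OMASs with bounded perturbations that switch among finitely many signed digraphs. It assumes sufficiently strong coupling, together with piecewise average dwell time and activation time ratio conditions measured up to a terminal time. We give a short proof of this theorem. After multiplication by one scalar weight, the Euclidean norm of the tracking error obeys a first-order recursion with a constant coefficient, and the ultimate bound follows from a single sum. Above the dwell time threshold, our bound is no larger than theirs. At the threshold, where their formula is undefined, a finite bound still holds. Without perturbations the bound is zero, and weaker switching conditions suffice. The bound applies at every terminal time at which the conditions hold. At earlier times it carries an exponential factor, which an example shows cannot be omitted.

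\medskip
\noindent\textit{Keywords:} Open multi-agent systems, switched systems, average dwell time, ultimate boundedness.
\end{abstract}

\section{Introduction}

In an open multi-agent system (OMAS), agents arrive and depart while the group carries out its task \cite{HM16}. Each such event may change the dimension of the state, displace the state, and disconnect the network. It may also introduce repelling interactions \cite{SAB19}, which push neighbors apart. A tracking analysis must therefore weigh the contraction gained during cooperative periods against the growth caused by everything else.

The usual tools for this comparison are the average dwell time (ADT) \cite{HM99} and the activation time ratio \cite{ZHYM01}. They are available for switched impulsive systems as well \cite{VMH23}. Xue et al.\ \cite{XTRQ22} treated OMASs as multi-mode multi-dimensional ($M^3D$) systems under piecewise dwell time conditions, and a Lyapunov analysis of this type is applied to signed digraphs in \cite{SFD26}. The result studied here is Theorem~1 of Xue, Xiong and Song \cite{XXS25}, which gives an explicit ultimate bound under repelling interactions and non-vanishing perturbations. Its proof derives flow and jump inequalities for the square root of a switched quadratic function. It then expands them into four groups of terms with mode-dependent exponents, and estimates two series. The closest alternative method is that of Mancilla-Aguilar and Haimovich \cite{MH21}, who obtain input-to-state stability of impulsive systems by variation of constants. Their results assume exponential decay of the transition matrix on all subintervals, which the hypotheses of \cite{XXS25} do not give, and they lead to different constants.

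This note looks for a more direct route from the hypotheses of \cite{XXS25} to its bound. The contributions are the following.
\begin{enumerate}
\item The tracking estimate is reduced to one scalar recursion, \eqref{rec} below. The modes do not appear in it, and the two kinds of perturbation form a single input. No Lyapunov function is differentiated along the perturbed system, and only one series is summed.
\item Above the ADT threshold, the resulting bound is at most that of \cite{XXS25}, for every real chatter bound $\hat N_0\ge0$. A short reduction also covers equality in the ADT condition, which the argument of \cite{XXS25} does not reach.
\item The role of the terminal time $t_f$ is made explicit. The hypotheses in \cite{XXS25} refer to $t_f$, while the proof there applies them at the running time. We prove the bound at every $t_f$ where they hold, and the bound times an exponential factor at earlier times. Without some such factor, the estimate at earlier times is false.
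\end{enumerate}
The ingredients are classical. Matrix exponential bounds are used with ADT in \cite{HM99,ZHYM01}, and variation of constants is used in \cite{MH21}. Splitting the series at $\hat N_0$ comes from \cite{XXS25}.

Section~\ref{sec:pre} describes the model. Section~\ref{sec:main} states and proves the theorem, Section~\ref{sec:ex} gives the example, and Section~\ref{sec:con} concludes.

\textit{Notations}: $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\alpha(F)$ is the largest real part of an eigenvalue of $F$. The symbol $\mathbf 1$ is a vector of ones of the appropriate size, and $\otimes$ is the Kronecker product. Inequalities between symmetric matrices refer to definiteness.

\section{Preliminaries}\label{sec:pre}

The model is that of \cite{XXS25}, in lighter notation.

\subsection{System formulation}

\noindent\textbf{1) Topology setting:}
Let $\mathcal P$ be a finite set of modes. Mode $\phi$ is a signed digraph without self-loops on the agents $1,\dots,N_\phi$ and a reference agent $0$, which has no incoming edge. The edge from $l$ to $i$ has weight $a_{il}(\phi)\in\{-1,0,1\}$, where $0$ means that it is absent. Define the $N_\phi\times N_\phi$ matrix $Z_\phi$ by
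\[
(Z_\phi v)_i=\sum_{l=0}^{N_\phi}a_{il}(\phi)(v_i-v_l),\qquad v_0:=0 .
\]
Let $\mathcal P_s$ consist of the modes that have no negative edge and have a directed spanning tree rooted at $0$. Put $\mathcal P_u=\mathcal P\setminus\mathcal P_s$.

\begin{assumption}\label{ass}
The sets $\mathcal P_s$ and $\mathcal P_u$ are nonempty.
\end{assumption}

The switching signal $\sigma$ takes values in $\mathcal P$ and is right-continuous and piecewise constant. Its switching instants $t_1<t_2<\cdots$ come after $t_0$ and have no finite accumulation point.

\medskip
\noindent\textbf{2) Agent dynamics:}
Between switching instants,
\begin{equation}\label{agents}
\dot\xi_0=A\xi_0,\qquad
\dot\xi_i=A\xi_i+\varrho\sum_{l=0}^{N_\sigma}a_{il}(\sigma)(\xi_i-\xi_l)+h_i ,
\end{equation}
where $\xi_i\in\mathbb R^p$ and $\alpha(A)\ge0$. The reference agent never leaves and never jumps. Let $\xi$ and $h$ stack the vectors $\xi_i$ and $h_i$ for $i\ge1$, and let $x=\xi-\mathbf 1\otimes\xi_0$ be the tracking error. All states are right-continuous. At a switching instant,
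\begin{equation}\label{agentjump}
\begin{aligned}
\xi(t_j)&=\tilde\Xi\,\xi(t_j^-)+\Phi_j^{dep}+\Phi_j,\\
\Phi_j^{dep}&=\widehat\Xi\,x(t_j^-)+\mathbf 1\otimes\xi_0(t_j)-\tilde\Xi\bigl(\mathbf 1\otimes\xi_0(t_j)\bigr).
\end{aligned}
\end{equation}
Here $\tilde\Xi$ deletes the blocks of departing agents and inserts zero blocks for arriving ones, and $\widehat\Xi$ is a given matrix. Both depend only on the pair $(\sigma(t_j),\sigma(t_j^-))$. The perturbation $h$ is measurable, and
\[
\|h(t)\|\le\bar h,\qquad \|\Phi_j\|\le\bar\Phi .
\]

\begin{remark}
In \cite{XXS25} it is also assumed that negative edges, when present, outnumber positive ones. This restriction is not needed below.
\end{remark}

\subsection{Related concepts}

\begin{definition}[\cite{XXS25}]\label{def:track}
Let $\mathcal I$ be $[t_0,t_f]$ or $[t_0,\infty)$. The agents reach \emph{ultimately bounded consensus tracking} on $\mathcal I$ if there are $\beta_0\in\mathcal{KL}$ and $\epsilon_0\ge0$ such that, for all initial states,
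\[
\|x(t)\|\le\beta_0(\|x(t_0)\|,t-t_0)+\epsilon_0,\qquad t\in\mathcal I .
\]
The tracking is \emph{asymptotic} if $\epsilon_0=0$.
\end{definition}

Write $T_s(t,t_f)$ and $T_u(t,t_f)$ for the time that $\sigma$ spends in $\mathcal P_s$ and $\mathcal P_u$ during $[t,t_f]$.

\begin{definition}[\cite{XXS25}]\label{def:adt}
Let $\hat N(t_j,t_f)$ be the number of switchings in $(t_j,t_f]$, and fix a real $\hat N_0\ge0$. A \emph{piecewise ADT} on $[t_j,t_f]$ is a number $\tau(t_j,t_f)>0$ such that $\hat N(t_j,t_f)\le\hat N_0+(t_f-t_j)/\tau(t_j,t_f)$.
\end{definition}

Counting the switching at $t_j$ as well would only strengthen this requirement, so our results hold under either convention.

\section{Main results}\label{sec:main}

Subtracting the reference in \eqref{agents} and \eqref{agentjump} gives the $M^3D$ system
\begin{equation}\label{err}
\dot x=\tilde A_\sigma x+h,\qquad x(t_j)=J_{\sigma(t_j),\sigma(t_j^-)}\,x(t_j^-)+\Phi_j,
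\end{equation}
with $\tilde A_\phi=I\otimes A+\varrho Z_\phi\otimes I_p$ and $J=\tilde\Xi+\widehat\Xi$. The gain is chosen so that
\begin{equation}\label{gain}
\varrho<\min_{\phi\in\mathcal P_s}\frac{\alpha(A)}{\alpha(-Z_\phi)} .
\end{equation}
The first lemma is standard (cf.\ \cite{RB05,XXS25}). It serves only to show that the constants in the theorem exist.

\begin{lemma}\label{lem:hur}
If $\phi\in\mathcal P_s$, then $\alpha(-Z_\phi)<0$. Under \eqref{gain}, also $\alpha(\tilde A_\phi)<0$.
\end{lemma}

\begin{proof}
Suppose $Z_\phi v=zv$ with $v\ne0$ and $\operatorname{Re}z\le0$. Take $i$ with $|v_i|$ maximal, and let $n_i\ge1$ be its in-degree. Then $(n_i-z)v_i=\sum_{l\to i}v_l$ and $|n_i-z|\ge n_i$, so $|v_l|$ is maximal for every in-neighbor $l$. Following the spanning tree back to its root contradicts $v_0=0$.

Thus $\alpha(-Z_\phi)<0$, and \eqref{gain} gives $\varrho<0$. Triangularizing $Z_\phi$ makes $\tilde A_\phi$ block triangular, with diagonal blocks $A+\varrho zI_p$ for the eigenvalues $z$ of $Z_\phi$. Hence $\alpha(\tilde A_\phi)=\alpha(A)-\varrho\,\alpha(-Z_\phi)<0$.
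\end{proof}

As in \cite{XXS25}, fix numbers $\tilde\gamma_\phi>\alpha(\tilde A_\phi)$ that are negative for $\phi\in\mathcal P_s$. Fix matrices $P_\phi>0$ with
\begin{equation}\label{lmi}
\tilde A_\phi^\top P_\phi+P_\phi\tilde A_\phi\le2\tilde\gamma_\phi P_\phi ;
\end{equation}
they exist because $\tilde A_\phi-\tilde\gamma_\phi I$ is Hurwitz. Let $\underline P$ and $\overline P$ be the smallest and largest of all their eigenvalues, and put
\[
\kappa=\sqrt{\overline P/\underline P},\qquad
\bar\gamma_s=\max_{\phi\in\mathcal P_s}\tilde\gamma_\phi,\qquad
\bar\gamma_u=\max_{\phi\in\mathcal P_u}\tilde\gamma_\phi .
\]
Finally, fix $\tilde\gamma\in(\bar\gamma_s,0)$ and any $\mu>1$ with $\mu\ge\kappa\max\|J_{\phi,\hat\phi}\|$. This includes the value $\mu=\kappa\max\{1,\max\|J_{\phi,\hat\phi}\|\}>1$ of \cite{XXS25}.

By \eqref{lmi}, the matrices $e^{(\tilde A_\phi-\tilde\gamma_\phi I)r}$, $r\ge0$, do not increase the norm $\|y\|_\phi=(y^\top P_\phi y)^{1/2}$. Therefore
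\begin{equation}\label{exp}
\|e^{\tilde A_\phi r}\|\le\kappa e^{\tilde\gamma_\phi r},\qquad r\ge0 .
\end{equation}

The next lemma evaluates the only series in the proof.

\begin{lemma}\label{lem:sum}
For $0<q<1<\mu$ and $\hat N_0\ge0$,
\begin{equation}\label{S}
\sum_{m\ge0}\min\{\mu^m,\mu^{\hat N_0}q^{m-\hat N_0}\}\ \le\
S:=\frac{\mu^{\hat N_0}-1}{\mu-1}+\frac{\mu^{\hat N_0}}{1-q}.
\end{equation}
\end{lemma}

\begin{proof}
For integer $\hat N_0$, splitting the sum at $m=\hat N_0$ gives equality. In general, let $g(y)=\sum_{m\in\mathbb Z}\min\{\mu^{m-y},q^{m-y}\}$. At every integer, $g$ equals $\frac1{\mu-1}+\frac1{1-q}$. Between consecutive integers each summand is a single exponential, so $g$ is convex there and never exceeds this value. The left side of \eqref{S} is $\mu^{\hat N_0}g(\hat N_0)-\frac1{\mu-1}$, which is therefore at most $S$.
\end{proof}

We can now state the tracking theorem.

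\begin{theorem}\label{thm}
Consider \eqref{agents}--\eqref{agentjump} under Assumption~\ref{ass} and \eqref{gain}, with the constants fixed above. Let $\hat N_0\ge0$ and $\tau\ge\tau^*:=-\ln\mu/\tilde\gamma$. There are $\beta\in\mathcal{KL}$ and finite $\epsilon,\Gamma\ge0$, independent of $\sigma$, $t_f$ and the initial state, with the following property. If
\begin{align}
T_s(t_j,t_f)(\bar\gamma_s-\tilde\gamma)+T_u(t_j,t_f)(\bar\gamma_u-\tilde\gamma)&\le0,\label{ratio}\\
\tau(t_j,t_f)&\ge\tau\label{adt}
\end{align}
for $j=0,\dots,\hat N(t_0,t_f)$, then
\begin{equation}\label{main}
\|x(t)\|\le e^{\Gamma(t_f-t)}\bigl(\beta(\|x(t_0)\|,t_f-t_0)+\epsilon\bigr),\qquad t\in[t_0,t_f].
\end{equation}
In particular, $\|x(t_f)\|\le\beta(\|x(t_0)\|,t_f-t_0)+\epsilon$.

If $\tau>\tau^*$, then with $q=\mu e^{\tilde\gamma\tau}<1$ and $S$ as in \eqref{S} one can take
\begin{equation}\label{const}
\beta(r,s)=\kappa\mu^{\hat N_0}q^{s/\tau}r,\qquad
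\epsilon=\kappa\Bigl(\frac{\bar h}{|\tilde\gamma|}(1+\mu S)+\bar\Phi S\Bigr).
\end{equation}
If $\bar h=\bar\Phi=0$, then for every $\tau\ge\tau^*$ one can take $\epsilon=0$, and \eqref{ratio}--\eqref{adt} are needed only for $j=0$.
\end{theorem}

\begin{proof}
Suppose first that $\tau>\tau^*$. Put $k=\hat N(t_0,t_f)$, $a=\bar h/|\tilde\gamma|$, and
\[
w(t)=e^{\bar\gamma_sT_s(t,t_f)+\bar\gamma_uT_u(t,t_f)},\qquad u_j=w(t_j)\|x(t_j)\| .
\]

\emph{The weight.} Condition \eqref{ratio} says that
\begin{equation}\label{weight}
w(t)\le e^{\tilde\gamma(t_f-t)}
\end{equation}
at $t=t_0,\dots,t_k$, and equality holds at $t=t_f$. The logarithms of both sides are affine between these points, so \eqref{weight} holds on all of $[t_0,t_f]$.

\emph{The recursion.} If mode $\phi$ is active on $[s,t]$, then \eqref{exp} gives $w(t)\|e^{\tilde A_\phi(t-s)}\|\le\kappa w(s)$. Let $t_j$ be the last of $t_0,\dots,t_k$ not exceeding $t$. Variation of constants and \eqref{weight} yield
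\begin{equation}\label{flow}
w(t)\|x(t)\|\le\kappa\Bigl(u_j+\bar h\int_{t_j}^tw(s)\,ds\Bigr)\le\kappa\bigl(u_j+ae^{\tilde\gamma(t_f-t)}\bigr).
\end{equation}
For $j<k$, let $t\uparrow t_{j+1}$ and apply the jump in \eqref{err}. Since $\kappa\|J\|\le\mu$,
\begin{equation}\label{rec}
u_{j+1}\le\mu u_j+(\mu a+\bar\Phi)\,e^{\tilde\gamma(t_f-t_{j+1})} .
\end{equation}
As $\mu>1$, it follows that
\begin{equation}\label{solved}
\max_{j\le k}u_j\le\mu^ku_0+(\mu a+\bar\Phi)\sum_{m=0}^{k-1}\mu^me^{\tilde\gamma(t_f-t_{k-m})} .
\end{equation}

\emph{The sum.} Exactly $m$ switchings lie in $(t_{k-m},t_f]$, so \eqref{adt} gives $t_f-t_{k-m}\ge\tau\max\{0,m-\hat N_0\}$. Because $e^{\tilde\gamma\tau}=q/\mu$, the sum in \eqref{solved} is bounded term by term by the one in \eqref{S}. The two conditions for $j=0$ give
\[
\mu^ku_0\le\mu^{\hat N_0+(t_f-t_0)/\tau}e^{\tilde\gamma(t_f-t_0)}\|x(t_0)\|
=\mu^{\hat N_0}q^{(t_f-t_0)/\tau}\|x(t_0)\| .
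\]
Substituting into \eqref{flow} shows that $w(t)\|x(t)\|\le\beta(\|x(t_0)\|,t_f-t_0)+\epsilon$, with $\beta$ and $\epsilon$ as in \eqref{const}. This proves \eqref{main} with $\Gamma=\max\{|\bar\gamma_s|,|\bar\gamma_u|\}$. If $\bar h=\bar\Phi=0$, only the term $\mu^ku_0$ remains, and its estimate used $j=0$ alone.

\emph{The threshold $\tau=\tau^*$.} We reduce this case to the previous one by improving \eqref{exp}. Let $B_\phi=\tilde A_\phi-\tilde\gamma_\phi I$ and $d=\tau/2$. For $y\ne0$, the function $r\mapsto\|e^{B_\phi r}y\|_\phi^2$ is analytic, nonincreasing, and tends to $0$. It is therefore strictly decreasing. By compactness of the unit spheres and finiteness of $\mathcal P$, there is $\eta>0$ such that the induced norms satisfy $\|e^{B_\phi d}\|_\phi\le e^{-\eta d}$ for all $\phi$. Hence $\|e^{B_\phi r}\|_\phi\le e^{-\eta d\lfloor r/d\rfloor}\le e^{\eta(d-r)}$, and
\[
\|e^{\tilde A_\phi r}\|\le\kappa e^{\eta d}e^{(\tilde\gamma_\phi-\eta)r},\qquad r\ge0.
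\]
The argument above used $P_\phi$ only through \eqref{exp}. It thus applies with $\kappa$ and $\mu$ multiplied by $e^{\eta d}$, and with $\tilde\gamma$ and every $\tilde\gamma_\phi$ lowered by $\eta$. These changes leave \eqref{ratio} and \eqref{adt} intact, and they replace $q=1$ by $e^{-\eta\tau/2}<1$.
\end{proof}

Call $t_f$ \emph{admissible} if it satisfies the switching conditions of Theorem~\ref{thm} for the fixed $\tau$ and $\hat N_0$. When $\bar h=\bar\Phi=0$, only $j=0$ is required.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, suppose there is $L\ge0$ such that $[t,t+L]$ contains an admissible time for every $t\in\mathcal I$. Then the agents reach ultimately bounded consensus tracking on $\mathcal I$, with $\beta_0=e^{\Gamma L}\beta$ and $\epsilon_0=e^{\Gamma L}\epsilon$. The tracking is asymptotic if $\bar h=\bar\Phi=0$. In particular:
\begin{enumerate}
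\item[(i)] If $t_f$ is admissible, tracking is reached on $[t_0,t_f]$.
\item[(ii)] If all sufficiently large $t_f$ are admissible, tracking is reached on $[t_0,\infty)$, and $\limsup_{t\to\infty}\|x(t)\|\le\epsilon$.
\item[(iii)] If every $t_f$ is admissible, Definition~\ref{def:track} holds on $[t_0,\infty)$ with $\beta_0=\beta$ and $\epsilon_0=\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{main} with an admissible $t_f\in[t,t+L]$, and use $\beta(r,t_f-t_0)\le\beta(r,t-t_0)$. Each of (i)--(iii) supplies such an $L$, with $L=0$ in (iii). For the limit in (ii), take $t_f=t$.
\end{proof}

\begin{remark}
To recover Theorem~1 of \cite{XXS25}, take $\tau=\min_j\tau(t_j,t_f)$. The ADT condition there becomes $\tau\ge\tau^*$ (or $\tau>\tau^*$, depending on the version), and the constant $e^{\bar\varsigma}$ there is our $q$. The ultimate bound stated there is
\[
\frac1{\sqrt{\underline P}}\left[\frac{\bar h\,\overline P}{|\tilde\gamma|\sqrt{\underline P}}
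\Bigl(\frac{1-\mu^{\hat N_0+1}}{1-\mu}+\frac{\mu^{\hat N_0+1}}{1-q}\Bigr)+\bar\Phi\sqrt{\overline P}\,S\right]
=\kappa^2\frac{\bar h}{|\tilde\gamma|}(1+\mu S)+\kappa\bar\Phi S .
\]
So \eqref{const} has the same impulse term, and its term in $\bar h$ is divided by $\kappa\ge1$. At $\tau=\tau^*$ the displayed formula has a zero denominator, whereas Theorem~\ref{thm} still gives a finite bound and a decaying $\beta$.
\end{remark}

\begin{remark}
The proof in \cite{XXS25} uses the switching conditions on intervals that end at the time being estimated. Its estimate thus corresponds to $t=t_f$ in \eqref{main}, or to Corollary~\ref{cor}(iii) if the conditions are imposed for every $t_f$. The latter requirement is restrictive. If $\bar\gamma_u>\tilde\gamma$, then \eqref{ratio} with $j=\hat N(t_0,t_f)$ fails whenever $t_f$ is interior to a period spent in $\mathcal P_u$. Allowing $L>0$ accommodates such periods even when they recur.
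\end{remark}

\section{An illustrative example}\label{sec:ex}

This example satisfies all the assumptions of \cite{XXS25}. It shows that neither the factor $e^{\Gamma(t_f-t)}$ in \eqref{main} nor the bounded gaps in Corollary~\ref{cor} can be omitted.

Take one scalar agent besides the reference, with $A=0$ and $\varrho=-1$. The edge from the reference is positive in mode $1$ and negative in mode $2$, so $\tilde A_1=-1$ and $\tilde A_2=1$. Let $\tilde\Xi=\widehat\Xi=1$, and choose
\[
P_1=P_2=1,\qquad \mu=2,\qquad \tilde\gamma_1=-\tfrac34,\qquad \tilde\gamma_2=\tfrac32,\qquad \tilde\gamma=-\tfrac12 .
\]
Then \eqref{ratio} reads $T_s\ge8T_u$, and $\tau^*=2\ln2<2$. Let $\sigma$ consist of consecutive blocks, where the $n$-th block spends time $n$ in mode $2$ and then time $8n$ in mode $1$. The end of every block is admissible with $\hat N_0=0$ and $\tau=2$.

Set $x(t_0)=0$, $h\equiv1$ and $\Phi_j=1$. At the end of every block, Theorem~\ref{thm} gives
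\[
|x|\le\epsilon=2+\frac{5e}{e-2}<21 ,
\]
which is also the bound of \cite{XXS25} because $\kappa=1$. On the other hand, $x$ stays nonnegative and satisfies $\dot x=x+1$ in mode $2$. It therefore reaches at least $e^n-1$ inside the $n$-th block. The error is unbounded, although arbitrarily large terminal times are admissible.

\section{Conclusion}\label{sec:con}

The consensus tracking theorem of \cite{XXS25} follows from one scalar recursion for a weighted error norm. The activation time ratio condition bounds the weight, and the piecewise ADT condition bounds the resulting sum. The estimate holds at every admissible terminal time, including at the ADT threshold, and above the threshold its ultimate bound is no larger than the original one. It extends to all times, up to a constant factor, when admissible times occur with bounded gaps.

\end{document}
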